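# Optimal Depth of Floating-Point Neural Networks with General Activations and Reduction Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over the reals, one hidden layer suffices for universal approximation. Under floating-point arithmetic, the known construction for general activation functions has four layers, and the optimal depth has been determined only for ReLU. We show that three layers represent every floating-point function, under every reduction order and under weaker hypotheses than those of the four-layer theorem. In particular, the first layer only has to distinguish inputs by finite values. Two layers already suffice for binary classification. For pairwise summation, we prove that two layers represent every function, and we give a necessary and sufficient condition for this. For left-to-right summation, we prove that three layers are necessary for a broad class of activations. As a consequence, for correctly rounded Sigmoid, tanh, Identity, ReLU, ELU, SeLU, GELU, Swish, and Mish, the minimum depth on the entire floating-point domain in dimension at least two is exactly two under pairwise summation and exactly three under left-to-right summation.

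## I. Introduction

The universal approximation theorem answers two basic questions about neural networks: which activation functions are expressive enough, and how deep a network has to be. A continuous activation is universal exactly when it is not a polynomial, and in that case two layers (one hidden layer) suffice [1], [2].

These answers assume exact arithmetic. A computer rounds every product and every partial sum, so the function computed by a network also depends on the number format and on the order of the additions. Since there are only finitely many inputs, the natural goal becomes exact representation of all functions.

Several works have studied this problem. Park et al. [3] treated ReLU and Step networks. Hwang et al. [4] introduced *distinguishability*, the ability of the first layer to separate any two inputs, to handle general activations. Y. Park, Hwang, Lee, and S. Park [5] extended this theory to arbitrary reduction orders and inexact activations. Their main theorem gives a four-layer network for every function, provided that the activation has a zero and two suitable nonzero values, and that inputs can be distinguished by values in $[-2^{e_{\max}},2^{e_{\max}}]$. For ReLU, S. Park, Y. Park, and Hwang [6] showed that the minimum depth on the entire floating-point domain is three, and that two layers can suffice for smaller domains or codomains. Related results concern interval semantics [7], automatic differentiation [8], and transformers [9].

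These results leave three questions. The optimal depth is unknown for general activations. It is unknown whether that depth depends on the reduction order. Finally, the necessary and the sufficient conditions of [5] differ, both in the range of distinguishability and in the assumptions on the activation.

### A. Contribution

Our first contribution improves the main theorem of [5] from four layers to three, for every reduction order (Theorem 4). We also enlarge the permitted range of distinguishability to all finite floats, and show that it cannot be enlarged to the range in the necessary condition of [5]. The main step is that a *single* left-to-right sum of first-layer neurons can compute any Boolean function of the input. This holds even when those neurons take values up to the overflow threshold.

Our second contribution is a floating-point counterpart of the theorem of Leshno et al. [2]. For a class of reduction orders that includes pairwise summation, two-layer networks are universal if and only if distinguishability and a parity condition hold (Theorem 5). The activation need not have a zero.

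Our third contribution is a matching lower bound for left-to-right summation. It covers all monotone activations as well as GELU, Swish, and Mish (Theorem 6). Together, these results determine the minimum depth for nine standard activations under both left-to-right and pairwise summation (Corollary 8). The value three for ReLU is due to [6]. Our results show that, even for ReLU, this value changes with the reduction order.

## II. Preliminaries

### A. Floating-Point Arithmetic

We use the model of [5]. The format has $p$ mantissa bits and $q$ exponent bits, where $2\le p\le 2^{q-1}-3$. Its exponents range from $e_{\min}=2-2^{q-1}$ to $e_{\max}=2^{q-1}-1$. The set $\mathbb F$ of finite floats includes the subnormal numbers, and its smallest and largest positive elements are
$$\omega=2^{e_{\min}-p},\qquad \Omega=(2-2^{-p})2^{e_{\max}}.$$
We put $E=e_{\max}-e_{\min}=2^q-3$. The assumption on $(p,q)$ gives
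$$E\ge 13,\qquad E\ge p+8,\qquad e_{\max}\ge p+2.$$

We write $\mathbb F_\infty=\mathbb F\cup\{\pm\infty\}$, $\overline{\mathbb F}=\mathbb F_\infty\cup\{\mathrm{NaN}\}$, and $[a,b]_{\mathbb F}=[a,b]\cap\mathbb F$. For real $x$, let $e_x=\max\{e_{\min},\lfloor\log_2|x|\rfloor\}$ and $\mathrm{ulp}(x)=2^{e_x-p}$. The neighbors of a float $x$ are $x^-$ and $x^+$, and its distances to them are the *gaps* at $x$. Both gaps at $\pm\Omega$ are taken to be $\mathrm{ulp}(\Omega)$.

The rounding $\lceil\cdot\rfloor$ is to nearest with ties to even, and it overflows from magnitude $\Omega+\mathrm{ulp}(\Omega)/2$ on. It is odd and nondecreasing. The operations $\oplus,\ominus,\otimes$ are the rounded exact operations. An operation with a non-finite operand has a non-finite result. We use two standard facts.

- **Absorption.** If $|c|$ is less than half of both gaps at $s\in\mathbb F$, then $s\oplus c=s$. In particular, this holds if $|s|>2^k$ and $|c|\le 2^{k-p-2}$ for an integer $k$.
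- **Fast2Sum** [10], [11]. If $a,b\in\mathbb F$, $|a|\le|b|$, and $y=b\ominus a$ is finite, then $b-y$ and $y-(b-a)$ belong to $\mathbb F$.

### B. Reduction Order in Floating-Point Summations

A *reduction order* $\mathcal S$ assigns to each $n$ a full binary tree $T_n$ with leaves labeled $1,\dots,n$. A sum of $n$ terms is evaluated by applying $\oplus$ at the internal nodes of $T_n$. We say that $T_n$ *contains* a tree $T$ if keeping a subset of its leaves and contracting nodes with one child yields $T$, up to swapping children.

**Definition 1 (Branching order).** A reduction order is *branching* if every full binary tree is contained in some $T_n$.

Pairwise summation, which recursively splits a sum into halves, is branching because its trees contain complete binary trees of every height. This remains true if blocks of bounded size are summed sequentially.

### C. Floating-Point Neural Networks under a Reduction Order

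An *affine transformation* $\phi$ sums the products $w_i\otimes x_i$ according to $\mathcal S$ and then adds a bias. All weights and biases lie in $\mathbb F$. An *activation* is any map $\sigma:\overline{\mathbb F}\to\overline{\mathbb F}$ with $\sigma(\mathrm{NaN})=\mathrm{NaN}$. An *$L$-layer $\sigma$ network* consists of $L$ layers of affine transformations, with $\sigma$ applied coordinatewise between consecutive layers.

We call a network *finite* on a domain $\mathcal X\subset\mathbb F^d$ if all its hidden neurons output finite values on $\mathcal X$. A network with finite outputs is automatically finite if it has two layers, if $\sigma$ never returns $\pm\infty$, or if both $\sigma(\pm\infty)$ are non-finite. In each of these cases, a non-finite hidden value would propagate to the output.

**Definition 2 (Distinguishability [4], [5]).** A domain $\mathcal X$ is *$\sigma$-distinguishable with range $\mathcal Y$ under $\mathcal S$* if any distinct $x,x'\in\mathcal X$ admit an affine transformation $\phi$ with $\sigma(\phi(x))\ne\sigma(\phi(x'))$ and $\sigma(\phi(\mathcal X))\subset\mathcal Y$.

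## III. Main Results

We first treat arbitrary reduction orders (Section III-A), then branching orders (Section III-B) and left-to-right summation (Section III-C). Section III-D applies the results to practical activations.

### A. Sufficient Conditions under Arbitrary Reduction Orders

Our first condition asks that weighted activation values be available at every scale.

**Condition 1.** For each integer $0\le j\le E$, there are $w_j,C_j\in\mathbb F$ with
$$2^{j-1}\omega<w_j\otimes\sigma(C_j)\le 2^j\omega .$$

**Condition 2.** Condition 1 holds, and there is $Z\in\mathbb F$ such that $\sigma(Z)=0$ and all $C_j\ominus Z$ are finite.

The main theorem of [5] assumes points $Z,C,C'\in\mathbb F$ with
$$\sigma(Z)=0,\qquad 2^{e_{\min}}\le|\sigma(C)|<\tfrac54,\qquad (2^{-p-2})^+<|\sigma(C')|<\infty, \tag{1}$$
whose magnitudes and pairwise distances are at most $2^{e_{\max}}$. The next lemma shows that this assumption implies ours. It is essentially contained in [5], and we include a proof in Section VIII-A.

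**Lemma 3.** *If (1) holds and $C\ominus Z$ and $C'\ominus Z$ are finite, then Condition 2 holds.*

We now state our main theorem. Its proof is in Section VII-A.

**Theorem 4.** *Let $\mathcal S$ be any reduction order, and let $\mathcal X\subset\mathbb F^d$ be $\sigma$-distinguishable with range $\mathbb F$ under $\mathcal S$.*

*(a) Under Condition 1, a finite two-layer $\sigma$ network represents any given $f:\mathcal X\to\{a,b\}$, where $a,b\in\mathbb F$ and $b\ominus a$ is finite.*

*(b) Under Condition 2, a finite three-layer $\sigma$ network represents any given $f:\mathcal X\to\mathbb F_\infty^{d_{\rm out}}$.*

Conversely, if a finite network with a hidden layer has different outputs at $x$ and $x'$, then one of its first-layer neurons separates them with range $\mathbb F$. Hence, under Condition 2, distinguishability with range $\mathbb F$ is necessary and sufficient for such networks to be universal.

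The necessary condition of [5] has range $\mathbb F_\infty$, and this range is not sufficient. Let $\sigma(y)=y$ for $|y|\le1$ and $\sigma(y)=\infty$ for $|y|>1$. Then Condition 2 holds, and $\phi(x)=x$ distinguishes $\mathcal X=\{0,\omega,\Omega\}$ with range $\mathbb F_\infty$. However, a neuron with distinct finite values at $0$ and $\omega$ has weight $|w|>1/2$ and bias $|b|\le1$. It is therefore infinite at $\Omega$, which makes the output non-finite. One-layer networks are monotone, so no network represents the indicator of $\{\omega\}$.

### B. Necessary and Sufficient Condition under Branching Orders

For branching orders, one more layer can be removed, and the conditions on $\sigma$ reduce to a parity condition. The proof is in Section VII-B.

**Theorem 5.** *Let $\mathcal S$ be branching and $|\mathcal X|\ge2$. Suppose that each finite value of $\sigma$ is attained at a finite input. The following are equivalent.*

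1. *Two-layer $\sigma$ networks represent all functions $\mathcal X\to\mathbb F_\infty^{d_{\rm out}}$, for every $d_{\rm out}$.*
2. *Every function $\mathcal X\to\{0,\omega\}$ is represented by a finite $\sigma$ network with at least two layers.*
3. *$\mathcal X$ is $\sigma$-distinguishable with range $\mathbb F$ under $\mathcal S$, and $w\otimes\sigma(C)$ is an odd multiple of $\omega$ for some $w,C\in\mathbb F$.*

*The implication $3\Rightarrow1$ holds for every activation.*

The parity condition holds whenever $0<|\sigma(C)|\le1$ for some $C\in\mathbb F$, since the least positive product $w\otimes\sigma(C)$ is then $\omega$.

### C. Lower Bound under Left-to-Right Summation

The depth in Theorem 4(b) cannot be reduced, and Theorem 4(a) does not extend to four-valued functions. The proof of the following theorem is in Section VII-C.

**Theorem 6.** *Let $d\ge2$. Suppose that $\sigma(\mathbb F_\infty)\subset\mathbb F_\infty$ and that, for all $a,a',y\in\mathbb F_\infty$,*
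$$a\le-|y|\ \text{ and }\ |y|\le a'\quad\Longrightarrow\quad|\sigma(y)|\le\max\{|\sigma(a)|,|\sigma(a')|\}. \tag{2}$$
*Then some function from a set of sixteen points of $\mathbb F^d$ to a set of four finite floats is not represented by any two-layer $\sigma$ network under left-to-right summation.*

Every monotone activation satisfies (2). So does the correctly rounded version of $\rho(y)=y\,g(y)$ for GELU, Swish, and Mish. Indeed, $g$ is nonnegative and nondecreasing in these cases, which gives $|\rho(y)|\le\rho(|y|)\le\rho(a')$. As in [5], correctly rounded activations are defined at $\pm\infty$ by their limits.

### D. Practical Activation Functions

The larger range in Theorems 4 and 5 lets us treat the entire domain $\mathbb F^d$. The next two statements are proved in Sections VIII-B and VIII-C. Put $J=[-\frac32\,2^{e_{\max}},\frac32\,2^{e_{\max}}]_{\mathbb F}$.

**Lemma 7.** *The domain $\mathbb F^d$ is $\sigma$-distinguishable with range $\mathbb F$ under every reduction order if either*

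*(i) $\sigma$ is finite on $J$, and $\sigma(y)\ne\sigma(0)$ for all $y\in[2^{e_{\min}},2]_{\mathbb F}$; or*

*(ii) $\sigma$ is finite on $\mathbb F_\infty$, and $\sigma(y)\ne\sigma(0)$ for all $y\in[1,8]_{\mathbb F}$.*

**Corollary 8.** *Let $\rho$ be Sigmoid, tanh, Identity, ReLU, ELU, SeLU, GELU, Swish, Mish, or sin. Suppose that $\sigma$ has a zero in $\mathbb F$, is finite on $J$ (on $\mathbb F_\infty$ for Sigmoid), and satisfies*
$$|\sigma(y)-\rho(y)|\le 2^{p-3}\,\mathrm{ulp}(\rho(y))\qquad\text{for all }y\in[0,8]_{\mathbb F}.$$
*The correctly rounded version of $\rho$ meets these assumptions. The minimum number of layers for representing all functions $\mathbb F^d\to\mathbb F_\infty$ is*

- *at most three under every reduction order;*
- *exactly two under every branching order;*
- *exactly three under left-to-right summation, if $d\ge2$, $\rho\ne\sin$, and $\sigma$ is correctly rounded.*

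In [5], the entire domain is reached only for Sigmoid and, at sufficient precision, for tanh. We do not optimize the width. We also leave open whether two or three layers are needed for sin under left-to-right summation, and for orders with a small fixed number of parallel accumulators.

## IV. Additional Notations and Definitions for Proofs

From here through Section VII-B, summands and biases are measured in units of $\omega$, so that they are integers. Weights are not rescaled. Define
$$N=2^{p+1}\ge8,\qquad R_k=2^kN,\qquad I_k=[-R_k,R_k]_{\mathbb F}\qquad(0\le k\le E).$$
The set $I_0$ consists of all integers in $[-N,N]$. Between $R_{k-1}$ and $R_k$, the floats are the multiples of $2^k$, up to $\Omega=R_E-2^E$. Thus $I_E=\mathbb F$.

Fix floats $\gamma_j\in(2^{j-1},2^j]$ for $0\le j\le E$. Necessarily $\gamma_0=1$ and $\gamma_1=2$. The following definition refines the transferability of [4], [5] by recording the largest constant used.

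**Definition 9 (Shift).** A *$k$-shift* is a finite composition of maps $s\mapsto s\oplus(\pm\gamma_j)$ with $j\le k$. For a given $k$, we write $(a,b)\to(a',b')$ if one $k$-shift sends $a$ to $a'$ and $b$ to $b'$. We write $\leftrightarrow$ if this holds in both directions.

Shifts are nondecreasing and have three further properties.

- **(S1)** If $s^+-s=2^j$, then $s\oplus\gamma_j=s^+$ and $s^+\ominus\gamma_j=s$. Hence we can *walk* from any finite float to any other, one neighbor at a time. Also, $\Omega\oplus\gamma_E=\infty$.
- **(S2)** For $k<E$, a $k$-shift maps $I_k$ into itself, because $R_k\oplus2^k=R_k$ by ties to even. By absorption, it fixes every finite float outside $I_{k+1}$.
- **(S3)** If $(a,b)\to(a',b')$, then $(-b,-a)\to(-b',-a')$, by negating all constants.

Fix also a family $\mathcal U$ of functions $\mathcal X\to\mathbb F$ that separates the points of $\mathcal X$.

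**Definition 10 (Chain).** A *chain* is a function on $\mathcal X$ given by a left-to-right sum in which each term is a constant $\pm\gamma_j$ or a function $w\otimes u$ with $w\in\mathbb F$ and $u\in\mathcal U$.

Applying a shift to a chain, or negating it, gives another chain.

## V. Technical Lemmas on Shifts and Floating-Point Numbers

Call a float $y$ an *anchor* if $y>N$ and $4$ divides $y$.

**Lemma 11.** *Let $1\le k\le E$. The following relations hold for $k$-shifts.*

*(a) If $y\in I_k$ is an anchor and $a,a'$ are floats of magnitude at most $\max\{N,y-y^-\}$, then $(a,y)\leftrightarrow(a',y)$.*

*(b) If $a<b$ and $a'<b'$ all lie in $I_0$, then $(a,b)\leftrightarrow(a',b')$.*

*(c) If $0<y\in I_k$, then $(0,y)\leftrightarrow(0,1)\leftrightarrow(-y,0)$.*

*(d) If $k<E$ and $h^-,h\in I_k$, then $(h^-,h)\to(0,1)$.*

*Proof.* (a) Walk from $a$ to $a'$. Each constant used is $\pm1$ or has magnitude at most $(y-y^-)/N$. The latter constants are absorbed by $y$. Adding $\pm1$ also fixes $y$, by ties to even if $y\le2N$ and by absorption if $y>2N$.

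(b) On $I_0$, adding $\pm1$ is exact, except that $N\oplus1=N$ and $-N\ominus1=-N$. By pushing a pair against $N$ and then translating it, we reach every increasing pair in $I_0$ whose difference is not larger. It remains to reach $(-N,N)$ from $(0,1)$:
$$(0,1)\to(N-1,N)\xrightarrow{+2}(N,N+2)\xrightarrow{+1}(N,N+4)\xrightarrow{\text{(a)}}(4-N,N+4)\xrightarrow{-2,\,-2}(-N,N).$$

(c) For $y\le N$, (b) gives $(0,y)\leftrightarrow(0,1)$. We extend this by showing $(0,y)\leftrightarrow(0,y^+)$ whenever $y\ge N$ and $y^+\in I_k$. Write $y^+-y=2^j$. If $y^+$ is an anchor, then (S1) and (a) give
$$(0,y)\leftrightarrow(\gamma_j,y^+)\leftrightarrow(0,y^+).$$
Otherwise $j=1$, and $y$ is an anchor or equals $N$. Then (a) or (b) gives $(0,y)\leftrightarrow(-2,y)$, and adding $\pm2$ gives $(-2,y)\leftrightarrow(0,y^+)$. The relation for $(-y,0)$ follows from (S3) and (b).

(d) By (S3) and (b), it suffices to show $(a,b)\to(0,1)$ for all $0\le a<b$ in $I_k$. We use induction on $b$. If $a=0$, apply (c). Otherwise subtract $\gamma_j$, where $2^j=b-b^-$. Since $a-a^-\le2^j$, the result is $(a',b^-)$ with $a'<a\le b^-$. If $a'\ge0$, use the induction hypothesis. If $a'<0$, walk $a'$ up to $0$. The second entry stays positive, and it stays in $I_k$ by (S2), so (c) applies. ∎

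The next proof uses saturation at both ends of an interval, an idea taken from [5].

**Lemma 12.** *Let $1\le k<E$, and let $h,y\in I_k$ satisfy $h>-R_k$ and $y>0$. Some $k$-shift sends each $s\in I_k$ to $y$ if $s\ge h$, and to $0$ if $s<h$.*

*Proof.* Lemma 11 provides $k$-shifts
$$\alpha:(h^-,h)\to(0,R_k),\qquad\beta:(0,R_k)\to(-R_k,0),\qquad\delta:(-R_k,0)\to(0,y).$$
If $s\ge h$, monotonicity and (S2) force $\alpha(s)=R_k$, so $\beta(\alpha(s))=0$. If $s<h$, then $\alpha(s)\le0$, which similarly forces $\beta(\alpha(s))=-R_k$. Take $\delta\circ\beta\circ\alpha$. ∎

We call this shift the *$k$-threshold at $h$ with height $y$*. The height is $1$ unless stated otherwise.

**Lemma 13.** *Let $a<b$ be finite floats with $b\ominus a$ finite. There are an $E$-shift $\alpha$ and a bias $\beta\in\mathbb F$ with $\alpha(0)\oplus\beta=a$ and $\alpha(1)\oplus\beta=b$.*

*Proof.* By (S3) and $(0,1)\leftrightarrow(-1,0)$, we may assume $|a|\le b$. Let $y=b\ominus a$. By Fast2Sum, $\beta=b-y$ and $r=y-(b-a)$ are floats. Since $r+\beta=a$ and $y+\beta=b$, it suffices to show $(0,1)\to(r,y)$.

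If $r=0$, use Lemma 11(c). If $y\le N$, then $r\in\{0,-1\}$ and Lemma 11(b) applies. In the remaining case, $y>N$ is the result of an inexact addition. It is an anchor, because an inexact sum in $(N,2N)$ is a tie and rounds to a multiple of $4$. Since $|r|\le y-y^-$, Lemma 11(c) and (a) finish the proof. ∎

**Lemma 14.** *For distinct $a,a'\in\mathbb F$, some $w\in\{\frac12,\frac34\}$ satisfies $w\otimes a\ne w\otimes a'$.*

*Proof.* By monotonicity and symmetry, assume $a\ge0$ and $a'=a^+$. If $a\ge N$, halving is exact. Otherwise write $a=4k+r$ with $0\le r\le3$, so that $a'=a+1$. The weight $\frac12$ sends $4k+1,4k+2,4k+3$ to $2k,2k+1,2k+2$, which covers $r=1,2$. The weight $\frac34$ sends $4k,4k+1,4k+3,4k+4$ to $3k,3k+1,3k+2,3k+3$, which covers $r=0,3$. ∎

## VI. Technical Lemmas on Chains and Reduction Orders

We show that every Boolean function is a chain. The plan follows the standard width-three branching program for a formula in disjunctive normal form. The running sum records whether the input has already been accepted, still matches the point being tested, or has failed that test. The difficulty is that a function $u\in\mathcal U$ may have to be read at full precision at some inputs while it is as large as $\Omega$ at others.

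Put $\ell=E-4\ge9$ and $R=R_\ell$. Then
$$8R=R_{E-1},\qquad\Omega=16R-2^E,\qquad2^{E-1}\le R.$$
For disjoint $A,B\subset\mathcal X$, let $[A,B]$ be the function equal to $4R$ on $B$, to $1$ on $A$, and to $0$ elsewhere. The next lemma restores this form after a perturbation.

**Lemma 15.** *Let $g$ be a chain with values in $(2R,8R]$ on $B$ and in $I_\ell$ outside $B$. For every $h\in I_\ell$ with $h>-R$, the function $[\{x\notin B:g(x)\ge h\},B]$ is a chain.*

*Proof.* By (S2), $\ell$-shifts fix all floats in $(2R,8R]$. Apply the $\ell$-threshold at $h$. The values outside $B$ are now correct, and it remains to move the values on $B$ to $4R$ while fixing $0$ and $1$.

Let $\gamma=\gamma_{E-1}\le R$, and define two shifts.

- The shift $U$ applies an $\ell$-shift $(0,1)\to(-R,0)$, adds $\gamma$, and applies the $\ell$-threshold at $1$.
- The shift $D$ applies an $\ell$-shift $(0,1)\to(0,R)$, subtracts $\gamma$, and applies the $\ell$-threshold at $0$.

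Both fix $0$ and $1$. On $(2R,8R]$ we have $U(s)=s\oplus\gamma$, so $U$ fixes $8R$ and strictly increases every other float without passing $8R$. On $(4R,8R]$ we have $D(s)=s^-$ by (S1). Iterate $U$ until all values on $B$ equal $8R$, and then iterate $D$ until they equal $4R$. ∎

**Lemma 16.** *For every $B\subset\mathcal X$, the indicator $\mathbf 1_B$ is a chain.*

*Proof.* The zero function is a chain. Suppose that $\mathbf 1_B$ is a chain and $z\notin B$. We show that $\mathbf 1_{B\cup\{z\}}$ is a chain.

Applying $(0,1)\to(0,4R)$ and adding $1$ gives the chain $[\mathcal X\setminus B,B]$. We claim that, for every $u\in\mathcal U$,
$$[A,B]\text{ is a chain}\quad\Longrightarrow\quad[\{x\in A:u(x)=u(z)\},B]\text{ is a chain}. \tag{3}$$
Since $\mathcal U$ separates points, repeated use of (3) gives $[\{z\},B]$. The $(E-1)$-threshold at $1$ then gives $\mathbf 1_{B\cup\{z\}}$. We prove (3) using two kinds of tests.

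**Coarse tests.** Let $t=(\pm2^{-6})\otimes u$, so that $|t|\le\Omega/64<R/4$. Starting from $[A,B]$, apply an $\ell$-shift $(0,1)\to(-R/2,0)$ and add $t$. The result lies in $[3R,5R]$ on $B$, equals $t$ on $A$, and lies in $[-3R/4,-R/4]$ elsewhere. Lemma 15 with $h=t(z)$ therefore replaces $A$ by $\{x\in A:t(x)\ge t(z)\}$. Using both signs replaces $A$ by $A\cap K$, where
$$K=\{x\in\mathcal X:2^{-6}\otimes u(x)=2^{-6}\otimes u(z)\}.$$
If $u$ is constant on $K$, this proves (3).

Suppose that $u$ is not constant on $K$. Outside $I_5$, multiplication by $2^{-6}$ is exact and gives magnitude greater than $N/2$. On $I_5$, it rounds to a nearest integer, of magnitude at most $N/2$. Hence
$$u(x)\in I_5\quad\text{and}\quad|u(x)-u(z)|\le64\qquad(x\in K). \tag{4}$$

**Fine tests.** Let $t=w\otimes u$ with $w\in\{\pm\frac12,\pm\frac34\}$, and let $\theta$ be the $7$-threshold at $t(z)$ with height $R_7$. Apply an $\ell$-shift $(0,1)\to(-128,0)$ to $[A,B]$, and call the result $s$. Extend this chain to
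$$s_1=s\oplus t,\qquad g=\theta(s_1)\ominus t.$$
We first check that $g$ satisfies the hypotheses of Lemma 15.

*Case 1: $x\notin B$.* Here $s(x)\in\{-128,0\}$. If $t(x)\in I_8$, then $s_1(x)\in I_8$, because $R_8\oplus128=R_8$. Since $\theta$ is also an $8$-shift, $\theta(s_1(x))\in I_8$, and so $g(x)\in I_9\subset I_\ell$. If $t(x)\notin I_8$, then $t(x)$ absorbs $s(x)$ and is fixed by $\theta$. Thus $g(x)=0$.

*Case 2: $x\in B$.* Here $s(x)=4R$. We have $|t(x)|\le\frac34\otimes\Omega=12R-2^E$, so $|4R+t(x)|\le\Omega$. Therefore $s_1(x)$ is finite, and its rounding error is at most $2^{E-1}\le R$. If $s_1(x)\notin I_8$, then $\theta$ fixes it, and $g(x)\in[3R,5R]$. If $s_1(x)\in I_8$, then $R_8\le R/2$ gives $|4R+t(x)|\le R$ and $|\theta(s_1(x))|\le R/2$. Hence $g(x)\in[5R/2,6R]$.

Next, we determine the outcome at $x\in K\setminus B$. By (4), $t(x)\in I_5$. Rounding errors in $I_5$ are at most $16$, so
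$$|t(x)-t(z)|\le\tfrac34\cdot64+2\cdot16=80.$$
If $x\in A$, then $s_1(x)=t(x)$. If $x\notin A$, then $|t(x)-128|\le R_6$, the rounding error is at most $32$, and $s_1(x)\le t(x)-96<t(z)$. In both cases $s_1(x)\in I_7$. Thus $\theta(s_1(x))$ equals $R_7$ when $x\in A$ and $t(x)\ge t(z)$, and equals $0$ otherwise. Since $|t(x)|\le R_5$,
$$g(x)\ge R_6\quad\Longleftrightarrow\quad x\in A\ \text{ and }\ t(x)\ge t(z).$$
Lemma 15 with $h=R_6$ now gives a chain $[A',B]$ with
$$A'\cap K=\{x\in A\cap K:t(x)\ge t(z)\}.$$

**Combining the tests.** Run the fine test for each of the four weights. By Lemma 14, the resulting set meets $K$ exactly in $\{x\in A:u(x)=u(z)\}$. Then run the two coarse tests, which remove all points outside $K$. This proves (3). ∎

To turn sums into layers, we use the zero-padding argument of [5].

**Lemma 17.** *Let $g_1,\dots,g_r$ be left-to-right sums of terms $w\otimes h$, where the functions $h$ are finite-valued neurons of one hidden layer. After duplicating and reordering these neurons, the next layer can compute all $g_i\oplus\beta_i$ under $\mathcal S$, for any biases $\beta_i$. If $\mathcal S$ is branching, the sums may be parenthesized arbitrarily.*

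*Proof.* Concatenate the $r$ lists of terms into one list of length $k$. For $n\ge2^k$, the tree $T_n$ has a root-to-leaf path with at least $k$ edges. Take its final leaf and one leaf from each of the last $k-1$ subtrees hanging off this path. These leaves form the left-to-right tree on $k$ terms.

Place a copy of the required neuron at each chosen leaf, and arbitrary copies at the other leaves. For the $i$-th output, give weight zero to every leaf outside the $i$-th list. All neurons are finite, so these leaves contribute zeros, which do not change the sum. Duplication does not change a neuron's value, since its reduction tree depends only on the width of the preceding layer.

For a branching order, join the $r$ expression trees into one tree, choose a $T_n$ containing it, and proceed in the same way. ∎

## VII. Proofs of Theorems on Depth

In the two upper bounds, $\mathcal U$ is the family of first-layer neurons $\sigma\circ\phi$ that are finite on $\mathcal X$. It separates points by distinguishability.

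### A. Proof of Theorem 4

Take $\gamma_j=w_j\otimes\sigma(C_j)$ from Condition 1. The constant $\sigma(C_j)$ is finite, and it is computed by a first-layer neuron with zero weights and bias $C_j$. Hence every chain is a left-to-right sum of weighted finite neurons.

(a) Constant functions are immediate, so assume $a<b$. By Lemma 16, the indicator of $f^{-1}(b)$ is a chain. Lemma 13 turns it into $f$ by a shift and a bias. Lemma 17 implements the result with two layers. It also implements any finite collection of such functions simultaneously.

(b) For each output coordinate $i$ and each $c\in\mathbb F_\infty$, let $B_{i,c}=\{x:f_i(x)=c\}$. By (a), for all $i,c,j$, the second layer can have a neuron $h_{i,c,j}$ whose input to $\sigma$ is $C_j$ on $B_{i,c}$ and $Z$ elsewhere. This neuron is finite, and
$$(\pm w_j)\otimes h_{i,c,j}=\pm\gamma_j\mathbf 1_{B_{i,c}}.$$
By (S1), each $c\in\mathbb F_\infty$ is a left-to-right sum of constants $\pm\gamma_j$. Replace these constants by the corresponding terms above, and concatenate the resulting lists over all $c$. At an input $x$, only the list for $c=f_i(x)$ can have nonzero terms, so the sum equals $f_i(x)$. Lemma 17 implements these sums as the third layer. ∎

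### B. Proof of Theorem 5

$1\Rightarrow2$. A two-layer network with finite outputs is finite.

$2\Rightarrow3$. For distinct $x,x'$, take a finite network with a hidden layer whose outputs at $x,x'$ are $0$ and $1$, in units of $\omega$. Some first-layer neuron separates $x$ and $x'$, which gives distinguishability.

Suppose that all finite products $w\otimes\sigma(C)$ with $w,C\in\mathbb F$ are even. Every hidden value has the form $\sigma(C)$ with $C\in\mathbb F$, and rounding an even integer gives an even integer unless it overflows. Hence the sums $S(x)$ and $S(x')$ in the last layer, before its bias $\beta$, are even. The outputs $0$ and $1$ force $S(x)+\beta=0$ and $S(x')+\beta=1$, a contradiction.

$3\Rightarrow1$. Let $m=w\otimes\sigma(C)$ be odd. After changing the sign of $w$ if needed, $0<m<N$. We first express $1$ as a parenthesized sum of copies of $\pm m$.

Let $k\ge3$ be the least odd integer with $km>N$. Then $(k-2)m<N$, and $(k-1)m$ is even and less than $2N$. Repeated addition therefore produces $(k-1)m$ exactly. The integer $km$ is odd and lies in $(N,3N)$, where the gaps are $2$ or $4$. So it rounds to $km\pm1$, and
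$$\big(((k-1)m\oplus m)\ominus(k-1)m\big)\ominus m=\pm1.$$
Negation and repeated doubling now express every $\pm2^j$, $0\le j\le E$, as a parenthesized sum of copies of $\pm m$. Take $\gamma_j=2^j$.

For $B\subset\mathcal X$ and $c\in\mathbb F_\infty$, let $g_{B,c}$ equal $c$ on $B$ and $0$ elsewhere. This function is a chain. For finite $c>0$, use Lemmas 16 and 11(c). For $c=\infty$, use $(g_{B,\Omega}\oplus\gamma_E)\ominus\gamma_E$. For $c<0$, negate all terms.

Each coordinate $f_i$ is the sum over $c$ of the chains $g_{f_i^{-1}(c),c}$, each evaluated inside its own parentheses. Indeed, at most one of them is nonzero at any input. Substituting the expressions for the $\gamma_j$ writes $f_i$ as a parenthesized sum of weighted finite first-layer neurons. Lemma 17 gives the two-layer network. ∎

### C. Proof of Theorem 6

We return to ordinary units. Let
$$V=\{\pm(N-1)\omega,\ \pm(N+2)\omega\}.$$
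We first show that, for $t\in\mathbb F$,
$$V\subset\{s\oplus t:s\in\mathbb F\}\quad\Longrightarrow\quad t=0. \tag{5}$$
By symmetry, suppose $t>0$. Let $s\oplus t=-(N-1)\omega$ and $s'\oplus t=-(N+2)\omega$. Both additions are exact, since no other multiple of $\omega$ rounds to either value. Thus $s\le-N\omega$ and $s'=s-3\omega$. This is impossible, because all floats of magnitude at least $N\omega$ are even multiples of $\omega$.

Setting the remaining coordinates to zero, we may assume $d=2$. Put $H=2^{e_{\max}}$ and $P=\{-\omega,0,\omega,2\omega\}$. Let $Y$ be the union of the four *fibers*
$$\{H\}\times P,\qquad\{-H\}\times P,\qquad P\times\{H\},\qquad P\times\{-H\}.$$
Choose $f:Y\to V$ that maps each fiber onto $V$.

**Claim.** For every affine transformation $\phi$, the maximum of $|\sigma\circ\phi|$ on $Y$ is attained on a fiber where $\phi$ is constant.

Write $\phi(x)=((w_1\otimes x_1)\oplus(w_2\otimes x_2))\oplus b$. By symmetry, assume $|w_1|\ge|w_2|$. Call the fibers $\{\pm H\}\times P$ *outer* and the other two *inner*, and let $M=|w_1|\otimes H$. If $M=0$, then $\phi$ is constant. If $M=\infty$, then $\phi$ equals $\infty$ on one outer fiber and $-\infty$ on the other, and (2) proves the claim.

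Otherwise $M=|w_1|H$, and $2^e\le M<2^{e+1}$ for an integer $e$. For $y\in P$, the inequality $E\ge p+8$ gives
$$|w_iy|\le 2\omega M/H<2^{e+2-E-p}\le\eta:=2^{e-2p-6}.$$
If $\eta<\omega$, all these products round to zero, and $\phi$ is constant on every fiber. So assume $\eta\ge\omega$, in which case $|w_i\otimes y|\le\eta$. By absorption, $\phi$ takes the constant values $M\oplus b$ and $-M\oplus b$ on the outer fibers.

On the inner fibers, $\phi=(r\oplus m)\oplus b$, where $m=\pm w_2H$ and $|r|\le\eta$. If $|m|>2^{e-p-4}$, then $m$ absorbs $r$, and $\phi$ is constant on every fiber. Otherwise $|r\oplus m|\le2^{e-p-4}$. If in addition $|b|>2^{e-2}$, then $b$ absorbs $r\oplus m$, with the same conclusion. In the remaining case, $|\phi|\le2^{e-1}$ on the inner fibers, while
$$-M\oplus b\le-2^{e-1},\qquad M\oplus b\ge2^{e-1}.$$
Now (2) proves the claim.

Suppose that a two-layer network represents $f$ under left-to-right summation. Its output is a left-to-right sum of terms $v\otimes\sigma(\phi(x))$, followed by the bias as a final constant term. All terms and partial sums are finite on $Y$. Consider the last term that is not identically zero on $Y$. Adding it to the preceding partial sum produces $f$. By the claim, it equals a nonzero constant $t$ on some fiber. Since $f$ maps that fiber onto $V$, this contradicts (5). ∎

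## VIII. Proofs of Lemmas and Corollaries on Activation Functions

### A. Proof of Lemma 3

Fix $j$ and put $h=2^{j-1}\omega\le2^{e_{\max}-p-1}$. Let $v=|\sigma(C)|$ if $h<1$, and $v=|\sigma(C')|$ if $h\ge1$. In the first case, $\Omega v\ge2$. In the second,
$$\Omega v\ge2^{e_{\max}-p-1}(1-2^{-p-1})(1+2^{1-p})\ge(2^{e_{\max}-p-1})^+.$$
Hence there is a least positive float $w$ with $w\otimes v>h$. It suffices to show $w\otimes v\le2h$, since the sign of the weight can then be adjusted.

Suppose $w\le2\omega$. If $h\ge1$, then $\omega\Omega<1$ gives $w\otimes v\le2\le2h$. If $h<1$, then $v<5/4$ gives $w\otimes v\le w$. This is at most $2h$ unless $h=\omega/2$ and $w=2\omega$. In that case $\omega\otimes v=0$, so $v\le1/2$ and $w\otimes v\le\omega$.

Suppose $w\ge3\omega$. Then $w\le\frac32w^-$. From $w^-\otimes v\le h$, the product $w^-v$ is at most $\omega/2$ if $h=\omega/2$, at most $3\omega/2$ if $h=\omega$, and at most $5h/4$ if $h\ge2\omega$. Accordingly, $wv$ is at most $3\omega/4$, $9\omega/4$, or $15h/8$. Each bound rounds to at most $2h$. ∎

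### B. Proof of Lemma 7

By giving weight zero to all other coordinates, we may assume $d=1$. Let $x\ne x'$ with $|x|\le|x'|$. Put $\lambda=2^{e_{\min}}$ in case (i) and $\lambda=1$ in case (ii). Choose a weight $w$ with the sign of $x'$ as follows.

- In case (i), take $|w|\in\{\frac12,\frac34\}$ from Lemma 14 if $|x'|\le1$, and $|w|=2^{-e_{x'}-1}$ otherwise.
- In case (ii), take $|w|=2^{1-e_{x'}}$.

Let $t=w\otimes x$ and $t'=w\otimes x'$. For the weights defined through $e_{x'}$, both products are exact unless $|t|\le2^{e_{\min}}$ and $t'\ge1/2$. So in all cases $|t|\le t'$ and $\delta=t'-t>0$. Moreover, $t'\le1$ in case (i), and $t'<4$ in case (ii).

If $\delta\ge\lambda$, use the bias $b=-t$. The two inputs are sent to $0$ and $\lceil\delta\rfloor$, where $\sigma$ differs by assumption.

Suppose $\delta<\lambda$. Then $t$ and $t'$ are multiples of $\mu=2^{-p}\lambda$. This is immediate in case (i). In case (ii), either $x'$ is subnormal and both are multiples of $2^{1-p}$, or $t'\ge2$ and $t>1$. All multiples of $\mu$ in $[-2\lambda,2\lambda]$ are floats. The first multiple of $\delta$ that reaches $\lambda$ lies in $[\lambda,2\lambda)$, where $\sigma\ne\sigma(0)$. Hence there is an integer $i\ge0$ with
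$$i\delta<\lambda,\qquad\sigma(i\delta)\ne\sigma((i+1)\delta).$$
Take $b=i\delta-t$. If $|t|\le\lambda$, this is a multiple of $\mu$ in $[-2\lambda,2\lambda]$. Otherwise $t>\lambda$, and $b$ is a multiple of $\mathrm{ulp}(t)$ in $[-t,0]$. Thus $b\in\mathbb F$, and the two inputs are sent to $i\delta$ and $(i+1)\delta$.

It remains to check the range. In case (i), $|w|\le3/4$ and $|b|\le1$. The endpoints of $J$ absorb $b$ because $e_{\max}\ge p+2$, so the transformation maps $\mathbb F$ into $J$. In case (ii), it maps $\mathbb F$ into $\mathbb F_\infty$. In both cases, $\sigma$ is finite on the image. ∎

### C. Proof of Corollary 8

Correct rounding has error at most $1/2\le2^{p-3}$ ulp. It gives a zero at $0$, or at $-\Omega$ for Sigmoid. It is finite on $J$, since $|\rho|\le1.6\cdot2^{e_{\max}}<\Omega$ there, and the rounded Sigmoid is finite on $\mathbb F_\infty$.

Now let $\sigma$ satisfy the assumptions. On $[0,8]_{\mathbb F}$,
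$$|\sigma(y)-\rho(y)|\le\tfrac18\max\{2^{e_{\min}},|\rho(y)|\}.$$
For all ten functions, $\rho(1/2)\in[1/4,2/3]$, so $\sigma(1/2)\in[7/32,3/4]$. Also, $\frac12\ominus Z$ is finite for every $Z\in\mathbb F$. Lemma 3 with $C=C'=1/2$ gives Condition 2. The case $j=0$ of Condition 1 gives the parity condition of Theorem 5.

For Sigmoid, $\sigma(0)\le9/16$, while $\sigma(y)\ge\frac78\cdot0.73>9/16$ on $[1,8]_{\mathbb F}$. So Lemma 7(ii) applies. The other nine functions satisfy $\rho(0)=0$ and $\rho(y)\ge\min\{y,1\}/2$ on $[0,2]$. Hence $|\sigma(0)|\le\frac18\,2^{e_{\min}}$, while $\sigma(y)\ge\frac38\,2^{e_{\min}}$ on $[2^{e_{\min}},2]_{\mathbb F}$. So Lemma 7(i) applies.

Theorems 4 and 5 now give the upper bounds. A one-layer network with finite outputs is monotone in each coordinate, so it cannot represent the indicator of the origin. Theorem 6 gives the remaining lower bound. ∎
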